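# Containment of Conjunctive Queries with Graded Negation over the Viterbi Semiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Badia, Noguera, Petreni, Portone and Tannen placed containment of conjunctive queries with negative information in $\Pi^p_2$ for bounded arity, and in coNEXP in general, for all the idempotent semirings and classes of interpretations that they study. They asked whether other natural classes of interpretations make the problem harder. We answer this question over the Viterbi semiring. In our interpretations the value of a negated atom is a fixed function $\nu$ of the value of the atom, such as $\nu(x)=1-x$. We take $\nu$ to be a nonincreasing negation that is semialgebraic over $\mathbb Q$.

For every arity bound $k\ge2$ we prove a dichotomy. If $\nu$ is piecewise monomial, containment is in $\Pi^p_2$. Otherwise, and in particular whenever $\nu$ is continuous, it is complete for $\forall\mathbb R^{\mathrm{NP}}$, the universal theory of the reals with an NP oracle. For unbounded arity, containment is complete for the complement of real NEXP whenever the log–log graph of $\nu$ has both a convex and a concave arc. For $\nu(x)=1-x$ and unbounded arity, we construct queries of size polynomial in $n$ for which every rational counterexample to containment needs $2^{2^n}$ bits.

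These lower bounds use a left-hand query that contains an atom together with its negation. For $1-x$ and queries without unions or disequations, containment drops to NP-complete when such pairs are excluded, and equivalence is NP-complete even when they are allowed.

**Keywords:** query containment, semiring semantics, fuzzy negation, existential theory of the reals

## 1 Introduction

**Motivation.** Containment of conjunctive queries (CQs) is NP-complete under set semantics [5]. Green [8] and Kostylev, Reutter and Salamon [13] extended the theory to databases annotated in a semiring. A recurring method is to evaluate the queries on canonical databases, whose annotations are read off from the syntax. We show that a familiar form of negation changes this picture: finding the annotations of a counterexample becomes as hard as solving polynomial inequalities over the reals.

**Negative Information.** Under set semantics, containment of CQs with negated atoms (CQNs) is $\Pi^p_2$-complete for bounded arity [17] and coNEXP-complete in general [6]. Badia et al. [1] study CQNs, their unions, and their extensions by disequations in the semantics of Grädel and Tannen [7], where an *interpretation* assigns a semiring value to every literal. They consider model-defining, dually model-defining and provenance-tracking interpretations. Over idempotent semirings, none of their bounds exceeds the two Boolean ones. For the Viterbi semiring they announce that containment of CQNs over model-defining interpretations is NP-complete. Their third open question asks whether some natural class of interpretations increases the complexity.

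**Graded Negation.** Elements of the Viterbi semiring are confidence scores. If a fact has confidence $x$, it is natural to give its negation confidence $1-x$. Fuzzy logic allows, more generally, any nonincreasing $\nu$ with $\nu(0)=1$ and $\nu(1)=0$ [12]. The least such $\nu$ produces model-defining interpretations, and the greatest produces dually model-defining ones. We study the whole range between them. An atom and its negation may now usefully occur in the same query. For example, $p$ copies of $R(u)$ and $q$ copies of $\neg R(u)$ have value $x^p(1-x)^q$, the likelihood of $p$ successes and $q$ failures.

**Real Computation.** Many problems are complete for the existential theory of the reals $\exists\mathbb R$ [19], but we know of no earlier containment problem for conjunctive queries that is complete for a real complexity class. The closest results lie elsewhere:

- The fuzzy logic Ł$\Pi\frac12$ has the complexity of the universal theory of the reals [14]. It has implications and nested connectives, which our queries lack.
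- Miltzow and Schmiermann [16] obtain $\exists\mathbb R$-hardness from addition and a curved constraint. We borrow their idea of extracting multiplication from a Taylor expansion. Our setting has no constants and no equations, and we assume nothing about the rationality of derivatives.
- Carbonnel, Romero and Živný [4] characterize the comparison of valued structures by fractional homomorphisms. Section 5 adapts their certificates.

**Contributions.** Let $\nu$ be a negation that is semialgebraic over $\mathbb Q$. We prove the following.

1. For each arity bound $k\geq 2$, containment is in $\Pi^p_2$ if $\nu$ is piecewise monomial, and $\forall\mathbb R^{\mathrm{NP}}$-complete otherwise. Every continuous $\nu$ falls in the second case. The lower bound holds for CQNs, and the upper bounds allow unions and disequations (Theorem 6).
2. For unbounded arity, containment is in $\mathrm{coNEXP}_{\mathrm{real}}$. It is complete for this class if $\nu$ has both a convex and a concave arc, as $1-3x+6x^2-4x^3$ does (Theorem 12).
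3. For $1-x$ and unbounded arity, containment is coNEXP-hard and counterexamples can require doubly exponentially many bits (Theorem 13).
4. For $1-x$, equivalence of CQNs is NP-complete. So is containment of CQNs when the left-hand query contains no atom together with its negation (Theorem 15).

Thus the $\Pi^p_2$ bounds of [1] do not extend to the negation $1-x$ unless $\exists\mathbb R\subseteq\Sigma^p_2$. The coNEXP bounds do not extend to polynomial negations unless $\mathrm{NEXP}_{\mathrm{real}}=\mathrm{NEXP}$. The bound on the number of bits is unconditional.

**Table 1.** Containment of CQNs. The last four rows concern the Viterbi semiring and negations that are semialgebraic over $\mathbb Q$.

| Interpretations | Arity bound $k\ge2$ | Unbounded arity |
|---|---|---|
| Boolean [6, 17] | $\Pi^p_2$-c | coNEXP-c |
| Viterbi, model-defining (announced in [1]) | NP-c | NP-c |
| $\nu$ piecewise monomial | in $\Pi^p_2$ | in $\mathrm{coNEXP}_{\mathrm{real}}$ |
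| any other $\nu$ | $\forall\mathbb R^{\mathrm{NP}}$-c | in $\mathrm{coNEXP}_{\mathrm{real}}$ |
| $\nu(x)=1-x$ | $\forall\mathbb R^{\mathrm{NP}}$-c | coNEXP-hard, in $\mathrm{coNEXP}_{\mathrm{real}}$ |
| $\nu$ with a convex and a concave arc | $\forall\mathbb R^{\mathrm{NP}}$-c | $\mathrm{coNEXP}_{\mathrm{real}}$-c |

## 2 Preliminaries

### 2.1 The Viterbi semiring and its negations

The Viterbi semiring is $\mathbb V=([0,1],\max,\cdot,0,1)$. A *negation* is a nonincreasing map $\nu\colon[0,1]\to[0,1]$ with $\nu(0)=1$ and $\nu(1)=0$. The *standard* negation is $1-x$.

The *cost* of a value $x$ is $-\log x\in[0,\infty]$. If an atom has cost $a$, then its negation has cost
$$g(a)=-\log\nu(e^{-a}).$$
The map $g\colon[0,\infty]\to[0,\infty]$ is nonincreasing.

**Definition 1.** Let $\nu$ be a negation.

- $\nu$ is *definable* if its graph is definable without parameters in $(\mathbb R,+,\cdot,<)$, that is, semialgebraic over $\mathbb Q$.
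- $\nu$ is *piecewise monomial* if $(0,1)$ splits into finitely many points and intervals, on each of which $\nu(x)=cx^{-r}$ for some $c,r\ge0$.
- An *arc* of $\nu$ is a compact interval $I\subset(0,\infty)$ of positive length on which $g$ is finite, positive and $C^3$, with $g'<0$ and $g''\ne0$ throughout. It is *convex* or *concave* according to the sign of $g''$.

**Lemma 2.** *A definable negation that is not piecewise monomial has an arc. A continuous negation is not piecewise monomial.*

*Proof.* Outside finitely many points, a definable $\nu$ is analytic, and on each remaining interval it is constant or strictly decreasing. On an interval of strict decrease, either $g''$ vanishes identically and $\nu$ is monomial, or some subinterval yields an arc.

If $\nu$ is continuous, let $x_1>0$ be its least zero. Just to the left of $x_1$, the function $\nu$ is positive and tends to $0$. No function $cx^{-r}$ does this. ∎

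### 2.2 Queries, containment and equivalence

We follow [1]. A CQN is an existentially quantified conjunction of atoms and negated atoms, in which literals may be repeated. It is *safe*: each variable occurs in a positive atom. A UCQ$^{\neq}$N is a union of such queries with a common head, in which equations and disequations are also allowed.

A $\mathbb V$-*interpretation* $\pi$ on a finite set assigns a value in $[0,1]$ to every ground literal. It is a $\nu$-*interpretation* if $\pi(\neg\alpha)=\nu(\pi(\alpha))$ for every ground atom $\alpha$. The value of a query at a tuple $\vec t$ is a maximum, taken over all disjuncts and all assignments that send the head to $\vec t$ and satisfy the equations and disequations. Each assignment contributes the product of the values of the relational literals.

We write $P\sqsubseteq^\nu Q$ if the value of $P$ is at most that of $Q$ for all $\nu$-interpretations and all tuples. We write $P\equiv^\nu Q$ if containment holds both ways. In [1] the domain is required to be the active domain. As noted there, this makes no difference for a class closed under restriction. The negation $\nu$ is always fixed and is not part of the input.

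### 2.3 Canonical interpretations

An *identification* $P'$ of a disjunct is obtained by merging some of its variables, in a way that satisfies its equations and disequations. A map $h$ from the variables of a disjunct $Q_j$ to those of $P'$ is *admissible* if it preserves the head and satisfies the equations and disequations of $Q_j$. For an interpretation $\pi$ on the variables of $P'$, let $\pi(P')$ and $\pi(hQ_j)$ denote the products of the values of the corresponding relational literals.

**Lemma 3.** *For UCQ$^{\neq}$Ns $P$ and $Q=\bigcup_jQ_j$, the following are equivalent:*

1. *$P\not\sqsubseteq^\nu Q$.*
2. *There are an identification $P'$ of a disjunct of $P$ and a $\nu$-interpretation $\pi$ on its variables such that $\pi(P')>0$ and $\pi(P')>\pi(hQ_j)$ for all $j$ and all admissible $h$.*

*Proof.* An interpretation as in item 2 is a counterexample. Conversely, take a counterexample and an assignment that attains the value of $P$. Restrict the interpretation to the image of this assignment. The value of $P$ is unchanged, and that of $Q$ does not increase. The image is in bijection with the variables of the induced identification. ∎

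### 2.4 Real complexity classes

The class $\exists\mathbb R$ consists of the languages that reduce in polynomial time to the true existential sentences of $(\mathbb R,+,\cdot,<)$. A language $L$ is in $\exists\mathbb R^{\mathrm{NP}}$ if there are $L_1\in\mathrm{coNP}$, $L_2\in\exists\mathbb R$ and a polynomial $p$ such that
$$w\in L\iff\exists\beta\in\{0,1\}^{p(|w|)}\ \ (w,\beta)\in L_1\cap L_2. \tag{1}$$
This is $\exists\mathbb R$ relativized to a Boolean NP oracle, as in [10]: the string $\beta$ lists the oracle queries, their answers, and certificates for the positive answers. We have $\Sigma^p_2\cup\exists\mathbb R\subseteq\exists\mathbb R^{\mathrm{NP}}\subseteq\mathrm{PSPACE}$. The complementary classes are $\forall\mathbb R$ and $\forall\mathbb R^{\mathrm{NP}}$.

The class $\mathrm{NEXP}_{\mathrm{real}}$ is nondeterministic exponential time on a real RAM that can guess reals. Deciding existential sentences whose syntax trees are described by Boolean circuits is complete for it [3, Lemma 2].

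A *positive quadratic system* is a finite set of inequalities $q(\vec z)>0$, where each $q$ is a sum of at most three terms $\pm z_iz_j$. It is to be solved in positive reals. The next normal form follows by standard arguments, which we give in Appendix A.

**Lemma 4.** *Solvability of positive quadratic systems is $\exists\mathbb R$-hard. It is $\mathrm{NEXP}_{\mathrm{real}}$-hard when the system is given by a Boolean circuit that computes the $i$th inequality from $i$.*

### 2.5 Cost systems

All our lower bounds for real classes pass through one intermediate problem. A *cost system* has two kinds of variables:

- *main variables* $a_1,\dots,a_n$, ranging over the $a$ for which both $a$ and $g(a)$ are finite;
- optionally, *indexed variables* $b_s\in[0,\infty]$ for $s\in\{0,1\}^m$.

Each inequality has the form
$$\sum_{i=1}^n\bigl(p_ia_i+q_i\,g(a_i)\bigr)+\bigl(\text{at most $M$ summands of the form $b_s$ or $g(b_s)$}\bigr)>0, \tag{2}$$
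with integers $|p_i|,|q_i|\le M$. Indexed variables therefore occur only with a plus sign.

The system is given by $n,m,M$ in unary and a Boolean circuit that outputs one inequality for each input $y$. The inequality $a_1>0$ always holds and serves as padding. The system is *explicit* if it has no indexed variables and its inequalities are listed.

**Lemma 5.** *From a cost system one can compute, in polynomial time, Boolean CQNs $P,Q$ such that for every negation $\nu$ the following are equivalent:*

1. *The system has a solution.*
2. *$P\not\sqsubseteq^\nu Q$.*

*Every counterexample yields a solution consisting of costs of its atoms. Without indexed variables, the schema is fixed and binary, and its only negated symbol is unary. For explicit systems, the Gaifman graph of $Q$ can moreover be made a tree.*

*Proof.* Assume that $n\ge2$ and $m,M\ge1$, that all gates are NAND gates, and that every input feeds a gate. Modify the circuit to have the following outputs.

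- For $i\le n$ and $j\le2M$, the bit $e_{ij}$ is $1$ iff $j\le M+p_i$, and the bit $e'_{ij}$ is $1$ iff $j\le M+q_i$.
- Strings $\vec o_1,\dots,\vec o_M$ of length $m+1$ list the summands $b_s$ as $1s$, padded with copies of $01\cdots1$.
- Strings $\vec o\,'_1,\dots,\vec o\,'_M$ list the summands $g(b_s)$ as $1s$, padded with copies of $00\cdots0$.

The *frame* $F$ has variables $w_1,\dots,w_n$ and two variables $t,f$ that stand for the bits $1,0$. Its literals are:

- $\mathit{Next}(w_i,w_{i+1})$ for $i<n$, and the four atoms $\mathit{Nand}(\cdot,\cdot,\cdot)$ of the truth table on $t,f$;
- $\mathit{Pos}(t,w_i,w_i)$, $\mathit{Pos}(f,w_i,t)$, $\mathit{Neg}(t,w_i,w_i)$ and $\mathit{Neg}(f,w_i,f)$ for $i\le n$;
- $W(t)$, $\neg W(f)$, $X(f,t,\dots,t)$ and $\neg X(f,f,\dots,f)$.

The query $Q$ has a $\mathit{Next}$-path $w'_1,\dots,w'_n$, a variable for each input and gate, and a $\mathit{Nand}$ atom for each gate. It also contains all the literals
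$$\mathit{Pos}(e_{ij},w'_i,z_{ij}),\quad W(z_{ij}),\quad \mathit{Neg}(e'_{ij},w'_i,z'_{ij}),\quad\neg W(z'_{ij}),\quad X(\vec o_j),\quad\neg X(\vec o\,'_j).$$
In $F$ and $Q$, an atom $T(x,y,z)$ with $T\in\{\mathit{Nand},\mathit{Pos},\mathit{Neg}\}$ abbreviates $T_1(u,x)\wedge T_2(u,y)\wedge T_3(u,z)$ with $u$ fresh. If there are no indexed variables, we omit all $X$-literals.

Let $|Q|$ be the number of literal occurrences in $Q$. The body of $P$ consists of $|Q|$ copies of $F$, all on the same variables, and $M$ copies of $W(w_i)\wedge\neg W(w_i)$ for each $i$.

Each input $y$ determines a map $h_y\colon Q\to P$. It sends $w'_i$ to $w_i$, evaluates the circuit, and sends $z_{ij},z'_{ij}$ to the variables prescribed by $\mathit{Pos},\mathit{Neg}$. The image $h_yQ$ consists of:

- at most $|Q|$ occurrences of frame literals;
- $M+p_i$ copies of $W(w_i)$ and $M+q_i$ copies of $\neg W(w_i)$, for each $i$;
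- one literal $X(t,s)$ or $\neg X(t,s)$ for each summand $b_s$ or $g(b_s)$, respectively.

$(2)\Rightarrow(1)$: Take a counterexample and an assignment $v$ attaining the value of $P$, which is positive. Let $a_i$, $b_s$ and $\phi$ be the costs under $v$ of $W(w_i)$, $X(t,s)$ and $F$. The cost of $P$ is $|Q|\phi+M\sum_i(a_i+g(a_i))$, and it is finite. The cost of $Q$ under $v\circ h_y$ is larger, and its frame literals contribute at most $|Q|\phi$. Subtracting gives inequality (2) for the input $y$.

$(1)\Rightarrow(2)$: On the variables of $P$, give value $1$ to the positive frame atoms, $e^{-a_i}$ to $W(w_i)$, and $e^{-b_s}$ to $X(t,s)$. Give value $0$ to all other atoms. Every frame literal then has value $1$. Every assignment for $Q$ with nonzero value is some $h_y$. By (2), its cost exceeds that of $P$.

For an explicit system, let $\ell=4Mn$. Let $Q$ be a $\mathit{Next}$-path $u_1,\dots,u_\ell$ with atoms $\mathit{Link}(u_k,z_k)$, with $W(z_k)$ for $k\le\ell/2$, and with $\neg W(z_k)$ for $k>\ell/2$. The frame consists of $W(t)$, $\neg W(f)$, $\mathit{Link}(t,f)$, and a separate $\mathit{Next}$-path with $\ell$ vertices for each inequality. The vertices of that path are linked, in order, to the images of the $z_{ij}$ and then of the $z'_{ij}$ described above. The rest of the proof is unchanged. ∎

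## 3 Queries of bounded arity

The following theorem summarizes this section. It follows from Lemma 2 and Theorems 9 and 11.

**Theorem 6.** *Fix a definable negation $\nu$ and an arity bound $k\ge2$.*

1. *If $\nu$ is not piecewise monomial, then "$P\sqsubseteq^\nu Q$?" is $\forall\mathbb R^{\mathrm{NP}}$-complete, both for CQNs and for UCQ$^{\neq}$Ns.*
2. *For the same negations, the problem is $\forall\mathbb R$-complete for CQNs over binary schemas when the Gaifman graph of $Q$ is a tree.*
3. *If $\nu$ is piecewise monomial, the problem is $\Pi^p_2$-complete for UCQ$^{\neq}$Ns, and hence in $\Pi^p_2$ for CQNs.*

Since $P\sqsubseteq^\nu Q$ iff $P\cup Q\equiv^\nu Q$, items 1 and 3 also give the complexity of equivalence for unions.

### 3.1 Lower bounds for containment

Fix an arc $I=[\alpha_1,\alpha_2]$. We first enlarge the syntax of cost systems.

**Lemma 7.** *There is a nonempty open interval $J\subset I$ such that cost systems can express the following, preserving solvability:*

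1. *the condition $a\in J$, for a main variable $a$;*
2. *terms $g(L)$ with integer coefficients of either sign, where $L$ is an integer linear form in the main variables, together with the side condition $L\in J$.*

*Each distinct term needs only a bounded number of new main variables and inequalities.*

*Proof.* The ratio $g(a)/a$ is nonincreasing, and on $I$ it is continuous and strictly decreasing. Choose rationals with $g(\alpha_2)/\alpha_2<\rho_1<\rho_2<g(\alpha_1)/\alpha_1$. The inequalities $\rho_1a<g(a)<\rho_2a$ define an open interval $J\subset I$.

For a term $g(L)$, add variables $a',a''\in J$ with $a'<L<a''$. After moving all terms to the larger side of each inequality, replace $g(L)$ by $g(a'')$ where its coefficient is positive and by $g(a')$ where it is negative. By monotonicity, the new inequalities imply the old ones. Conversely, finitely many strict inequalities remain true when $a'$ and $a''$ are close enough to $L$. ∎

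Below, small auxiliary quantities such as $\delta,\eta,d_i$ are differences $a'-a_0$, where $a_0\in J$ is a base variable and $a'\in J$ is a fresh main variable. Let $\sigma$ be the sign of $g''$ on $I$. For $s,t>0$ with $a_0+s+t\in J$, put
$$B(s,t)=\sigma\bigl(g(a_0+s+t)-g(a_0+s)-g(a_0+t)+g(a_0)\bigr)=\int_0^s\!\!\int_0^t|g''(a_0+x+y)|\,dy\,dx .$$
By Lemma 7, cost systems may use such expressions. Choose an integer $C$ with $1/C\le|g''|\le C$ and $|g'''|\le C$ on $I$, and write $\kappa=|g''(a_0)|$. The function $B$ increases in both arguments, and
$$st/C\le B(s,t)\le Cst,\qquad|B(s,t)-\kappa st|\le Cst(s+t). \tag{3}$$

**Lemma 8.** *From a positive quadratic system one can compute, in polynomial time, an explicit cost system with all variables confined to $J$ that is solvable exactly when the given system is. Its coefficients are bounded by a constant depending on $\nu$.*

*Proof.* Use the inequalities $0<d_i<\delta$, one pair for each $z_i$, and $\eta>B(\delta,\delta)$. For each quadratic inequality $q=\sum\pm z_iz_j>0$, add
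$$\sum\pm B(d_i,d_j)>6C^3B(\delta,\eta). \tag{4}$$

Suppose that these hold. By (3), the left side of (4) differs from $\kappa q(\vec d)$ by at most $6C\delta^3$. Also $B(\delta,\eta)\ge\delta\eta/C\ge\delta^3/C^2$, so the right side is at least $6C\delta^3$. Hence $q(\vec d)>0$.

Conversely, scale a solution $\vec z$ so that its entries lie in $(0,1)$. Take any $a_0\in J$, and put $d_i=\delta z_i$ and $\eta=2C\delta^2$. The left side of (4) is $\kappa\delta^2q(\vec z)+O(\delta^3)$, and the right side is $O(\delta^3)$. All inequalities and side conditions hold for small $\delta$. ∎

**Theorem 9.** *If a negation $\nu$ has an arc, then containment of Boolean CQNs is $\forall\mathbb R^{\mathrm{NP}}$-hard over a fixed binary schema whose only negated symbol is unary. It is $\forall\mathbb R$-hard when $Q$ is required to be a tree.*

*Proof.* The second claim follows from Lemmas 4, 8 and 5.

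For the first, let $L$ be as in (1), fix $w$, and write $p=p(|w|)$. By Lemmas 4 and 8, we can compute from $\beta$ an explicit system $\Sigma_\beta$ that is solvable iff $(w,\beta)\in L_2$. All these systems can use one common, polynomially large list of variables. For every certificate of $(w,\beta)\notin L_1$, add the inequality $0>0$ to $\Sigma_\beta$. Now $w\in L$ iff some $\Sigma_\beta$ is solvable. It remains to merge these exponentially many systems into one.

Take a new base variable and new quantities $\mu,s_i,t_i>0$ for $i\le p$, subject to
$$B(s_i,t_i)<B(\mu,\mu). \tag{5}$$
Define
$$\Gamma_\beta=\sum_{i:\,\beta_i=1}s_i+\sum_{i:\,\beta_i=0}t_i-p\mu .$$
For each $\beta$ and each inequality $E>0$ of $\Sigma_\beta$, include $E+K\Gamma_\beta>0$.

To choose $K$, fix $a^*$ and a rational $\gamma>0$ with $[a^*,a^*+2\gamma]\subset J$. When all variables lie in $J$, every $|E|$ is bounded by a polynomial in $|w|$. Take a polynomially bounded integer $K$ such that $K\gamma/2$ exceeds this bound. A circuit computes each inequality from $\beta$ together with an index or a certificate, so we have a cost system without indexed variables.

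Suppose that it has a solution. By (5) and monotonicity, $\min(s_i,t_i)<\mu$ for every $i$. Hence $\Gamma_\beta\le 0$ for some $\beta$, and the solution satisfies $\Sigma_\beta$.

Conversely, suppose that $\Sigma_{\beta^*}$ is solvable, and put any unused variables in $J$. Let the new base variable be $a^*$. In each pair $s_i,t_i$, give the value $\mu^3$ to the member occurring in $\Gamma_{\beta^*}$, and the value $\gamma$ to the other. For small $\mu$, (5) follows from (3). As $\mu\to0$ we have $\Gamma_{\beta^*}\to0$, while eventually $\Gamma_\beta\ge\gamma/2$ for all $\beta\ne\beta^*$. Thus all inequalities hold for small $\mu$.

Lemma 5 completes the reduction. ∎

### 3.2 Upper bounds for containment

Lemma 3 asks for real values that satisfy exponentially many inequalities. A Boolean oracle cannot inspect those values. We therefore enclose their vector of costs in a cone with small integer generators, which the oracle can inspect.

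**Lemma 10.** *Let $U\subseteq\mathbb Z^d$ have entries of absolute value at most $H\ge1$, and let $\lambda\in\mathbb R^d_{\ge0}$. The following are equivalent:*

1. *$\langle u,\lambda\rangle>0$ for every $u\in U$.*
2. *There are linearly independent $r_1,\dots,r_s\in\mathbb N^d$, with entries at most $d!\,H^d$, such that:*
   - *(a) $\langle u,r_i\rangle\ge0$ and $\langle u,r_1+\dots+r_s\rangle>0$ for all $u\in U$ and all $i$;*
   - *(b) $\lambda$ is a combination of the $r_i$ with strictly positive coefficients.*

*Proof.* The implication $(2)\Rightarrow(1)$ is immediate. Assume (1). The cone $\{x\ge0:\langle u,x\rangle\ge0\text{ for all }u\in U\}$ is pointed and contains $\lambda$. By the theorems of Minkowski and Carathéodory, $\lambda$ is a positive combination of linearly independent extreme rays. Cramer's rule gives these rays integer generators within the stated bound. For each $u$, some generator has positive product with $u$, because $\lambda$ does. ∎

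**Theorem 11.** *Fix a definable negation $\nu$ and an arity bound $k\geq2$. Containment of UCQ$^{\neq}$Ns is in $\forall\mathbb R^{\mathrm{NP}}$. For CQNs over binary schemas with $Q$ a tree, it is in $\forall\mathbb R$. If $\nu$ is piecewise monomial, containment of UCQ$^{\neq}$Ns is $\Pi^p_2$-complete.*

*Proof.* We verify item 2 of Lemma 3. Guess $P'$ and the set $Z$ of literals with value $0$, which must avoid the body of $P'$. There are polynomially many remaining literals, say $d$. Let $\lambda\in\mathbb R^d_{\geq0}$ be their unknown costs.

For each admissible $h$ such that $hQ_j$ avoids $Z$, subtract the multiplicity vector of $P'$ from that of $hQ_j$. Let $U$ be the set of these differences. The required condition is $\langle u,\lambda\rangle>0$ for all $u\in U$.

Guess $r_1,\dots,r_s$ as in Lemma 10. Condition (a) is in coNP, since a violation is witnessed by a pair $(j,h)$.

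For condition (b), extend the $r_i$ to a rational basis, compute the dual basis, and clear denominators. This gives integer vectors $c_1,\dots,c_d$ such that (b) reads
$$\langle c_i,\lambda\rangle>0\quad(i\le s),\qquad\langle c_i,\lambda\rangle=0\quad(i>s). \tag{6}$$
After exponentiation, each condition in (6) compares two monomials in the values of the literals. The exponents are written in binary, so repeated squaring expresses the comparison by a short existential formula. Add the conditions that the values lie in $[0,1]$, vanish exactly on $Z$, and respect $\nu$. The result is an existential sentence over the reals of polynomial size. Non-containment thus has the form (1).

If $Q$ is a tree, dynamic programming computes $\min_{u\in U}\langle u,r\rangle$ for an integer vector $r$ in polynomial time. So (a) needs no oracle, and non-containment is in $\exists\mathbb R$.

Now let $\nu$ be piecewise monomial. Definability lets us take the exponents to be rational, and the coefficients and endpoints to be algebraic. Guess the piece that contains the value of each atom, treating $0$ and $1$ as pieces. Together with (6), we obtain a system of linear equations and inequalities in $\lambda$. Its coefficients are rational. Its right-hand sides are rational combinations of finitely many fixed logarithms of algebraic numbers.

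Feasibility of this system is in NP. To see this, replace each strict inequality by a weak one with a common slack $t\in[0,1]$, and include $\lambda\ge0$. If the original system is feasible, this polyhedron has a vertex with $t>0$. Guess its tight constraints and solve them symbolically.

What remains is to determine the signs of linear forms in $1$ and the fixed logarithms, with rational coefficients of polynomial length. By Baker's theorem [2, Theorem 3.1], such a form with coefficients of height at most $H\ge2$ is either zero or has absolute value greater than $H^{-c}$. Here $c$ depends only on the fixed logarithms. Approximation to polynomially many digits therefore decides each sign. Hence non-containment is in $\Sigma^p_2$.

For $\Pi^p_2$-hardness, the choosability reduction of [1, §3.2] gives CQs with disequations $P_G,Q_G$ over a binary schema. Their equivalence is $\Pi^p_2$-hard over every commutative idempotent semiring. Since $Q_G$ is $P_G$ with extra disequations, they are equivalent iff $P_G$ is contained in $Q_G$. ∎

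## 4 Queries of unbounded arity

With unbounded arity, an interpretation on the variables of $P$ holds exponentially many real numbers. Only polynomially many of them occur in the body of $P$, which is why indexed variables occur only positively in (2). Two arcs of opposite curvature overcome this restriction.

**Theorem 12.** *Let $\nu$ be a definable negation.*

1. *Containment of UCQ$^{\neq}$Ns is in $\mathrm{coNEXP}_{\mathrm{real}}$.*
2. *If $\nu$ has both a convex and a concave arc, containment is $\mathrm{coNEXP}_{\mathrm{real}}$-complete, already for Boolean CQNs.*

For example, take $\nu(x)=\bigl(1+(1-2x)^3\bigr)/2=1-3x+6x^2-4x^3$. Writing $x=e^{-a}$, we have $g'(a)=x\nu'(x)/\nu(x)$. This is negative on $(\log2,\infty)$ and tends to $0$ at both ends, so both kinds of arc occur.

*Proof.* For item 1, guess $P'$ and $\pi$ as in Lemma 3 and inspect every admissible map. This takes exponential time on a real RAM.

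For item 2, let $J_1$ and $J_2$ come from Lemma 7 for a convex and a concave arc. Choose $a_i^*\in J_i$ at which $g'$ is rational, say $g'(a_i^*)=-p_i/q_i$ with positive integers $p_i,q_i$. Put
$$\varphi_i(a)=p_ia+q_ig(a).$$
On $J_1$, the function $\varphi_1$ is strictly convex with minimum at $a_1^*$. On $J_2$, the function $\varphi_2$ is strictly concave with maximum at $a_2^*$. Write $\kappa_i=|\varphi_i''(a_i^*)|/2$ and $\theta=\sqrt{\kappa_2/\kappa_1}$. We reduce from the circuit version of Lemma 4 in two steps.

**Step 1: an intermediate system.** We construct a system $S$ in two distinguished unknowns $e_1,e_2$ and further unknowns, each of *type* 1 or 2. It consists of:

- the condition $0<e_1<\theta e_2$;
- strict homogeneous linear inequalities of bounded size;
- inequalities $\kappa_1\sum s^2>\kappa_2\sum t^2$ of bounded size, with each $s$ of type 1 and each $t$ of type 2.

The given unknowns $z_i$ receive type 1 and the constraints $z_i>0$. Using $2z_iz_j=(z_i+z_j)^2-z_i^2-z_j^2$, write each given inequality as
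$$\sum_{L\in\mathcal A}L^2>\sum_{L\in\mathcal B}L^2,$$
where $\mathcal A$ and $\mathcal B$ are lists of forms $z_i$ or $z_i+z_j$.

For $L\in\mathcal B$, take a fresh $t_L$ of type 2 with $t_L>L$. For $L\in\mathcal A$, take fresh $s_L,s'_L$ of type 1 and $t'_L$ of type 2, with
$$s_L>0,\qquad0<s'_L<e_1-s_L,\qquad t'_L>e_2-L>0,\qquad\kappa_1(s'_L)^2>\kappa_2(t'_L)^2 .$$
Finally, require $\kappa_1\sum_{\mathcal A}s_L^2>\kappa_2\sum_{\mathcal B}t_L^2$.

In a solution of $S$ we have $s'_L>\theta t'_L$, and therefore
$$0<s_L<e_1-\theta(e_2-L)<\theta L .$$
Since $\kappa_1\theta^2=\kappa_2$, the given inequality follows.

Conversely, given a solution $\vec z$, take $e_2$ larger than all the forms $L$. For small $\varepsilon>0$, the following values solve $S$:
$$e_1=\theta e_2-\varepsilon,\quad t_L=L+\varepsilon,\quad t'_L=e_2-L+\varepsilon,\quad s'_L=\theta t'_L+\varepsilon,\quad s_L=\theta L-(3+\theta)\varepsilon .$$

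**Step 2: a cost system for $S$.** Take main variables $a_1\in J_1$ and $a_2\in J_2$, and small quantities $\delta,\eta,e_1,e_2$. Define $B$ with base $a_1$, and put
$$\psi_i(d)=\varphi_i(a_i+d)-\varphi_i(a_i).$$
Using Lemma 7, impose
$$\delta>0,\quad a_i\pm\delta\in J_i,\quad B(\delta,\delta)<\eta<2B(\delta,\delta),\quad\psi_1(\pm\eta)>0,\quad\psi_2(\pm\eta)<0 .$$
By (3), $\eta$ has order $\delta^2$ and $B(\delta,\eta)$ has order $\delta^3$, with two-sided bounds that depend only on $\nu$.

The last two conditions force $|a_i-a_i^*|<\eta$. Hence $\varphi'_i(a_i)=O(\delta^2)$. Taylor's theorem gives, for $|d|\le\delta$,
$$\psi_1(d)=\kappa_1d^2+O(\delta^3),\qquad\psi_2(d)=-\kappa_2d^2+O(\delta^3). \tag{7}$$

Represent each unknown $d$ of type $i$ by two indexed variables $b,\bar b$, and write $d=b-a_i$ and $\bar d=\bar b-a_i$. Impose $b>a_i-\delta$ and $g(b)>g(a_i+\delta)$, and the same for $\bar b$. These force $|d|,|\bar d|<\delta$. Impose also
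$$g(b)+g(\bar b)>2g(a_i). \tag{8}$$
Since $g'$ is negative and bounded away from zero on $J_i$, inequality (8) gives $\bar d\le-d+O(\delta^2)$.

Let $K$ be a large integer depending only on $\nu$. Translate the constraints of $S$ as follows.

- For a linear inequality $\Lambda>0$, replace each term $-d$ with $d$ a typed unknown by $\bar d$. Require the result to exceed $K\eta$.
- For $\kappa_1\sum s^2>\kappa_2\sum t^2$, require $\sum\psi_1(s)+\sum\psi_2(t)>KB(\delta,\eta)$.
- For $0<e_1<\theta e_2$, require $0<e_1<\delta$, $0<e_2<\delta$ and $-\psi_1(e_1)-\psi_2(e_2)>KB(\delta,\eta)$.

Because $p_i,q_i>0$, indexed variables occur only with a plus sign. The number of main variables is bounded, and each inequality is computed locally from one inequality of the given system. We thus obtain a cost system in polynomial time.

The errors in the linear constraints are $O(\delta^2)$, and those in (7) are $O(\delta^3)$, with constants independent of $K$. For large $K$ the margins dominate these errors. So every solution of the cost system gives a solution of $S$.

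Conversely, scale a solution of $S$ so that all its entries have absolute value below $1/2$. Multiply it by $\delta$, and put
$$a_i=a_i^*,\qquad\eta=\tfrac32B(\delta,\delta),\qquad\bar d=-d-K'\delta^2 .$$
If the constant $K'$ is large enough, (8) holds for all small $\delta$. The conditions on $\psi_i(\pm\eta)$ hold because $a_i^*$ is a strict extremum. Each translated linear constraint has a positive leading term of order $\delta$, against errors and margins $O(\delta^2)$. Each translated quadratic constraint has a positive leading term of order $\delta^2$, against $O(\delta^3)$. There are finitely many constraints, so all of them hold for small $\delta$.

Lemma 5 completes the reduction. ∎

## 5 CQNs with the standard negation

In this section $\nu(x)=1-x$, and the arity is unbounded. All arcs of this negation are convex, so item 2 of Theorem 12 does not apply.

### 5.1 Containment and the size of counterexamples

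**Theorem 13.** *For the standard negation:*

1. *Containment of CQNs is coNEXP-hard.*
2. *For each $n\ge1$ there are Boolean CQNs $P_n\not\sqsubseteq^\nu Q_n$, of size polynomial in $n$, such that every counterexample contains an atom whose value $x$ satisfies*
$$0<|x-\tfrac12|<2^{-2^{2^n}}.$$
*If $x$ is rational, its denominator has at least $2^{2^n}$ binary digits.*

*Proof.* We write cost systems multiplicatively and apply Lemma 5. Take a main variable whose value $c$ satisfies $c<1-c$, so that $c<1/2$. Indexed variables have values $x_i\in[0,1]$. We may then impose that a product of boundedly many factors $x_i$ or $1-x_i$ is smaller than $c^3$.

For item 1, reduce from succinct 3SAT, which is NEXP-complete [18]. For each clause, require the product of the values of its three complemented literals to be smaller than $c^3$. A satisfying assignment gives a solution with values $0$ and $1$. Conversely, declare a variable true if its value is at least $1/2$. A false clause would give a product of at least $1/8$.

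For item 2, impose $x_0^4<c^3$ and $(1-x_0)^4<c^3$. For $0\le i\le2^n$, impose
$$x_{i+1}\,x_i(1-x_i)<c^3,\qquad(1-x_{i+1})\,x_i(1-x_i)<c^3 .$$
With $\delta_i=|2x_i-1|$, these conditions read
$$(1+\delta_0)^4<16c^3,\qquad(1+\delta_{i+1})(1-\delta_i^2)<8c^3 .$$
They are satisfied by $\delta_0=1/10$ and $\delta_{i+1}=\delta_i^2/2$, with $c$ sufficiently close to $1/2$.

In any solution, $8c^3<1$. Hence $\delta_0<1/4$, and $\delta_i\neq0$ for $i\le2^n$. Inductively, $\delta_{i+1}<\delta_i^2/(1-\delta_i^2)<2\delta_i^2$, so $2\delta_i<2^{-2^i}$. Take $x=x_{2^n}$. Finally, a fraction different from $1/2$ with denominator $q$ differs from $1/2$ by at least $1/(2q)$. ∎

### 5.2 Equivalence

Suppose that an atom $\alpha$ occurs $p$ times positively and $q$ times negatively in a CQN $P$. Its *weight* is $w_\alpha=p+q$, and its *ratio* is $\rho_\alpha=p/(p+q)$. For a ratio $\rho$, let
$$D_\rho(x)=\rho\log\frac\rho x+(1-\rho)\log\frac{1-\rho}{1-x},$$
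where a term with coefficient $0$ is omitted. Then
$$x^p(1-x)^q=\rho_\alpha^p(1-\rho_\alpha)^q\,e^{-w_\alpha D_{\rho_\alpha}(x)},\qquad D_\rho(x)\ge2(x-\rho)^2, \tag{9}$$
the second relation being Pinsker's inequality.

Let $\mathrm{ml}(P)$ be the product of the numbers $\rho_\alpha^p(1-\rho_\alpha)^q$ over the atoms of $P$, with $0^0=1$. By (9), this is the greatest value that $P$ takes on any $\nu$-interpretation. It is attained by giving each atom its ratio as value.

Call a head-preserving map $h\colon Q\to P$ *ratio-preserving* if it sends each atom of $Q$ to an atom of $P$ with the same ratio. For such a map, let $v_h(\alpha)$ be the total weight of the atoms of $Q$ sent to $\alpha$.

**Lemma 14.** *For CQNs $P,Q$ with the same head and $\mathrm{ml}(P)=\mathrm{ml}(Q)$, the following are equivalent:*

1. *$P\sqsubseteq^\nu Q$.*
2. *Some convex combination of the vectors $v_h$, over ratio-preserving maps $h$, is coordinatewise at most $w=(w_\alpha)_\alpha$.*
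3. *$P$ is contained in $Q$ over all $\mathbb V$-interpretations.*

*Proof.* $(1)\Rightarrow(2)$: Fix nonnegative numbers $c_\alpha$, one for each atom of $P$. For $\varepsilon>0$, give $\alpha$ a value $x_\alpha$ with $D_{\rho_\alpha}(x_\alpha)=\varepsilon c_\alpha$. Give all other atoms on the variables of $P$ a fixed value that is not a ratio of any atom of $Q$. At its head, $P$ has value at least $\mathrm{ml}(P)e^{-\varepsilon\langle w,c\rangle}$.

As $\varepsilon\to0$, we have $x_\alpha\to\rho_\alpha$. By (9), the value of any map that is not ratio-preserving stays bounded away from $\mathrm{ml}(Q)$. A ratio-preserving $h$ has value $\mathrm{ml}(Q)e^{-\varepsilon\langle v_h,c\rangle}$. Containment therefore yields a ratio-preserving $h$ with $\langle v_h,c\rangle\le\langle w,c\rangle$. This holds for every $c\ge0$, so the separating hyperplane theorem gives (2).

$(2)\Rightarrow(3)$: Take any interpretation and an assignment for $P$ with nonzero value. Under this assignment, let $c_\alpha\ge0$ be $\rho_\alpha$ times the cost of $\alpha$ plus $1-\rho_\alpha$ times the cost of $\neg\alpha$, where $0\cdot\infty=0$. The assignment has cost $\langle w,c\rangle$. Its composition with a ratio-preserving $h$ has cost $\langle v_h,c\rangle$. By (2), one of the latter costs is at most the former.

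$(3)\Rightarrow(1)$: Immediate. ∎

**Theorem 15.** *For CQNs and the standard negation, the following problems are NP-complete:*

1. *"$P\equiv^\nu Q$?"*
2. *"$P\sqsubseteq^\nu Q$?", when $P$ contains no atom together with its negation.*

*Proof.* In both problems a positive answer implies $\mathrm{ml}(P)=\mathrm{ml}(Q)$. For the second, this is because $1=\mathrm{ml}(P)\le\mathrm{ml}(Q)\le1$. The equality can be checked in polynomial time.

By Carathéodory's theorem, item 2 of Lemma 14 needs only polynomially many maps. Guess them and solve the resulting linear program. For equivalence, do this in both directions.

For hardness, let $G$ be a graph with $m\ge1$ edges. Let $T(x,y,z)$ be the conjunction of the six atoms $E(\cdot,\cdot)$ on ordered pairs of distinct members of $\{x,y,z\}$. Let $P$ consist of $m$ copies of $T(x,y,z)$. Let $Q$ be the conjunction of $T(u,v,w_{uv})$ over the edges $uv$ of $G$, with each $w_{uv}$ fresh. Both queries are Boolean.

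We always have $Q\sqsubseteq^\nu P$, because a product of $m$ values of $T$ is at most the $m$th power of the largest one. A 3-coloring of $G$ extends to a map sending each triangle of $Q$ onto $\{x,y,z\}$, which gives $P\sqsubseteq^\nu Q$. Conversely, if $P\sqsubseteq^\nu Q$, evaluating on a triangle with values $0$ and $1$ gives a 3-coloring. ∎

## 6 Concluding remarks

Over the Viterbi semiring, the choice of interpretations alone moves containment of CQNs from NP to classes defined by real computation. For bounded arity, this happens for every continuous definable negation. Three questions remain.

1. What is the exact complexity of containment for $1-x$ and unbounded arity? We have only placed it between coNEXP and $\mathrm{coNEXP}_{\mathrm{real}}$. Since $g$ is convex, each inequality on the indexed variables describes the complement of a convex set. Whether constraints of this one-sided kind suffice for $\exists\mathbb R$-hardness was left open in [16].
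2. Which piecewise monomial negations make containment of CQNs, without disequations, $\Pi^p_2$-hard?
3. Does equivalence of CQNs remain in NP for continuous definable negations other than $1-x$?

## A Omitted proof from §2.4

*Proof of Lemma 4.* We follow the usual reduction to strict inequalities (see [15]) and check that it is local. Start with an existential sentence whose syntax tree has $N$ nodes. Each step below replaces a node or constraint by boundedly many constraints of bounded size, or adds chains of length $O(N)$. The reduction therefore runs in polynomial time both for explicit sentences and for sentences described by circuits.

*Equations.* Introduce a variable for every node. Arithmetic nodes receive their defining equations. A node carrying a truth value $t$ receives $t(1-t)=0$, and Boolean connectives receive their usual arithmetizations. With fresh $w,w'$, comparisons are encoded as follows:
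$$x<y:\quad t\bigl((y-x)w^2-1\bigr)=0,\quad(1-t)(x-y-w'^2)=0;$$
$$x=y:\quad t(x-y)=0,\quad(1-t)\bigl((x-y)w-1\bigr)=0.$$
Treat $x\le y$ as the negation of $y<x$, and require $t=1$ at the root. We obtain $O(N)$ equations $f_j=0$ of degree at most four, in $n=O(N)$ variables.

*Strict inequalities.* We use two known bounds.

- A solvable system of integer polynomial equations in $n$ variables, of degree at most $d$ and bit size at most $\tau$, has a solution of norm at most $2^{\tau d^{O(n)}}$ [9].
- Suppose that a compact connected set is defined by $m$ integer polynomial inequalities in $n\ge2$ variables. Suppose that these polynomials, and a further integer polynomial $f$, have degree at most an even number $d$ and coefficients at most $H$ in absolute value. Then the minimum of $f$ on the set is either $0$ or has absolute value at least $\bigl(2^{4-n/2}\max(H,2n+2m)\,d^n\bigr)^{-n2^nd^n}$ [11].

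By the first bound, we may require $|x_i|<R$, where $R=2^{2^k}$ and $k=O(N)$. Apply the second to $\sum_jf_j^2$ on $[-R,R]^n$. It gives $\varepsilon=2^{-2^{k'}}$ with $k'=O(N)$ such that the equations are solvable iff the inequalities $|x_i|<R$ and $|f_j|<\varepsilon$ are solvable.

Replace $R$ and $\varepsilon$ by the last variables $R_k$ and $\varepsilon_{k'}$ of the chains
$$0<R_0<2,\quad0<R_{i+1}<R_i^2,\qquad0<2\varepsilon_0<1,\quad0<\varepsilon_{i+1}<\varepsilon_i^2.$$
These two variables range over $(0,R)$ and $(0,\varepsilon)$, so solvability is unchanged.

*Positive quadratic form.* Write every variable as a difference of two positive variables. Each inequality becomes $F^+>F^-$, where both sides are formulas of bounded size in $+$, $\cdot$, the variables and $1$. Add $1$ to both sides if one of them would be empty.

Give each internal gate of $F^+$ a positive variable that is required to be smaller than the sum or product of the variables of its children. Treat $F^-$ in the same way, with "larger" in place of "smaller". Require the root of $F^+$ to exceed that of $F^-$. By monotonicity and continuity, solvability is preserved.

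Every inequality now has at most three terms, each of degree at most two. Homogenizing to degree two with one further positive variable gives a positive quadratic system. ∎
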